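# Convergence of Plug-and-Play ADMM with Cocoercive Non-Conservative Denoisers for Poisson Imaging Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei et al. proved that plug-and-play (PnP) ADMM converges for a cocoercive denoiser, which may be expansive, and a nonsmooth convex fidelity. Their theorem needs an exactly symmetric Jacobian, which their training does not provide, and the Kurdyka–Łojasiewicz (KL) property. We analyze the same algorithm without either assumption. Let $\delta$ be the symmetry error of the Jacobian. We prove that bounded runs converge to an exact equilibrium under an explicit condition relating $\delta$ to the size of the sets of approximate equilibria. For Poisson problems with an injective forward operator, this gives linear convergence for all data outside a set of measure $O(\delta)$. The same holds for linear tilts of any convex fidelity. For all data, the asymptotic root-mean-square residual is $O(\delta)$, with dimension-free constants. This order is optimal, and the results hold on the largest possible open interval of the averaging parameter.

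## 1 Introduction

In photon-limited imaging, an image $u\in V=\mathbb R^n$ is observed through a linear operator $K$ and Poisson noise. Given the observation $f$, a standard estimate solves

$$
\min_{u\in V}F(u)+G(u),\qquad G(u)=\lambda\langle \mathbf 1,Ku-f\log Ku\rangle, \tag{1}
$$

where $F$ is a prior. The fidelity $G$ is closed, convex and proper (CCP), but it is not strongly convex and its gradient is not Lipschitz. Unless stated otherwise, $G$ below is any CCP function.

**Plug-and-play methods.** PnP methods [1] use a denoiser $D:V\to V$ in place of the proximal operator of the prior. With $D^t=tD+(1-t)I$ and $\beta>0$, the iteration called CoCo-ADMM in [2] is

$$
u^{k+1}=\operatorname{Prox}_{G/\beta}(v^k-b^k),\quad v^{k+1}=D^t(u^{k+1}+b^k),\quad b^{k+1}=b^k+u^{k+1}-v^{k+1}. \tag{2}
$$

Wei et al. [2] assume that $D$ is $\mathcal C^1$, $\gamma$-cocoercive with $\gamma\in(0,1)$, and conservative, that is, a gradient. Then $D^t=\operatorname{Prox}_{F/\beta}$ for a weakly convex $F$. Their Theorem 4.1 gives convergence to a stationary point of $F+G$ if $F$ is coercive, $G$ is bounded below, the augmented Lagrangian is KL, and $0<t<\min\{t_0,\gamma/(1-\gamma)\}$. Here $t_0<1/2$ is the positive root of a cubic.

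**Challenges.** If $D$ is not conservative, then $F$, the augmented Lagrangian and the KL assumption all lose their meaning. Since $D$ can be expansive, the theory of averaged operators is unavailable too. Earlier analyses mostly avoid one of these two difficulties.

**Lipschitz property.** Symmetry is unnecessary for firmly non-expansive denoisers [3], or for a sufficiently contractive residual together with a strongly convex fidelity [4]. Neither setting covers an expansive denoiser with the Poisson fidelity.

**Conservativeness.** Exact gradients can be built into the architecture, as in Hurault et al. [5] and Pritchard and Parhi [6]. The nonconvex splitting theory of Themelis and Patrinos [7] then applies. For (2), it allows $t<\min\{1/2,\gamma/(1-\gamma)\}$. Common denoisers, however, have asymmetric Jacobians [8]. In [2] symmetry is only penalized during training, and the authors list this as a limitation.

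**Motivations.** One may view an imperfect denoiser as a perturbation of an ideal one. Shoushtari et al. [9] do so for PnP-ADMM with a mismatched MMSE denoiser, and Xu et al. [10] for proximal gradient descent. A persistent mismatch leaves a positive error term in their bounds. Dynamics in near-potential games [11] likewise reach approximate equilibria. We ask whether (2) converges *exactly* when the symmetry error is small but fixed.

**Contributions.**

- We prove convergence of the unmodified iteration (2) without conservativeness, $\mathcal C^1$ regularity or the KL property (Theorem 3.2). The theorem also contains Theorem 4.1 of [2].
- We show that its hypothesis holds, with linear convergence, outside a set of data of measure $O(\delta)$ (Theorem 3.4).
- We bound the residual of every bounded run, for all data (Theorem 3.6).
- We show that the range of $t$ and the order of the residual are sharp, and that the exceptional data cannot be removed (Theorem 4.1).

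## 2 Cocoercive denoisers with a symmetry error

This section fixes the constants and then gives two bounds on the circulation of the denoiser. They replace the missing potential.

### 2.1 Cocoercive denoisers

Throughout, $\gamma,t\in(0,1)$, and

$$
\langle Dz-Dz',z-z'\rangle\ge\gamma\|Dz-Dz'\|^2\qquad\forall z,z'\in V.
$$

Thus $D$ is Lipschitz, and its Jacobian $J$ exists almost everywhere. With $\|\cdot\|_*$ the spectral norm, put

$$
\delta=\operatorname*{ess\,sup}_{z\in V}\|J(z)-J(z)^\top\|_*,\qquad \varepsilon=t\delta .
$$

We use the constants

$$
M=1+\frac{2t(1-\gamma)}{\gamma},\qquad m=\max\Big\{2t-1,\frac M9\Big\},\qquad \mu=M-m,\qquad \nu=M+m,
$$

$$
\Delta=1-mM,\qquad \kappa=\frac{(9m-M)(9M-m)}{320}\ge0 .
$$

The inequality $\Delta>0$ means that $M<3$ and $(2t-1)M<1$. This is equivalent to $t<t_*$, where

$$
t_*=\begin{cases}\dfrac{\gamma}{1-\gamma},&\gamma\le 2/5,\\[2mm] \dfrac{1-2\gamma+\sqrt{1+4\gamma-4\gamma^2}}{4(1-\gamma)},&\gamma\ge2/5.\end{cases} \tag{3}
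$$

For $t\le t_*$ we have $M\le3$, $0<\mu\le8/3$, $\nu\le10/3$ and $\mu/\nu\le4/5$.

Let $A=2D^t-I$ and $B=2\operatorname{Prox}_{G/\beta}-I$. The map $(A+mI)/\nu$ is a convex combination of $\gamma D$ and $I$, so it is firmly non-expansive. Hence $A$ is $M$-Lipschitz. The map $B$ is non-expansive, and $B=\nabla\phi$ with

$$
\phi(y)=\tfrac12\|y\|^2-\min_u\big\{\tfrac2\beta G(u)+\|y-u\|^2\big\}.
$$

### 2.2 Circulation

For a vector field $X$, define the integral along a segment and its trapezoid error by

$$
\mathcal I_X(z,z')=\int_0^1\langle X(z+s(z'-z)),z'-z\rangle\,ds,\qquad \alpha_X(z,z')=\mathcal I_X(z,z')-\tfrac12\langle Xz+Xz',z'-z\rangle .
$$

The circulation of $A$ around a polygonal path closed by its chord is

$$
\Gamma(z_0,\dots,z_N)=\sum_{k=0}^{N-1}\mathcal I_A(z_k,z_{k+1})-\mathcal I_A(z_0,z_N).
$$

**Lemma 2.1** (Proof in Appendix A.1). *The circulation around a triangle is at most $2\varepsilon$ times its area in absolute value. For a polygonal path of length $\ell$,*

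$$
|\Gamma(z_0,\dots,z_N)|\le\varepsilon\sum_{k=1}^{N-1}\|z_k-z_0\|\,\|z_{k+1}-z_k\|\le\frac\varepsilon2\ell^2. \tag{4}
$$

*Moreover, with $d=z'-z$ and $e=Az'-Az$,*

$$
2\nu|\alpha_A(z,z')|\le\mu\langle e,d\rangle+mM\|d\|^2-\|e\|^2+\nu\varepsilon\|d\|^2, \tag{5}
$$

$$
4|\alpha_B(y,y')|\le\|y'-y\|^2-\|By'-By\|^2. \tag{6}
$$

For $\delta=0$, (5) and (6) are the usual interpolation inequalities [12].

### 2.3 Equilibria

Put $z^k=v^k+b^k$. For $k\ge1$, (2) gives $v^k=D^tz^k$ and $u^{k+1}=\operatorname{Prox}_{G/\beta}(Az^k)$. We obtain the Douglas–Rachford form

$$
z^{k+1}=z^k+r(z^k),\qquad r=\tfrac12(BA-I),\qquad r(z^k)=u^{k+1}-v^k. \tag{7}
$$

A zero $z^*$ of $r$ is called an *equilibrium*. Since $D^t$ is continuous and $(1-t)$-strongly monotone, it has a $(1-t)^{-1}$-Lipschitz inverse on $V$. The image $u^*=D^tz^*$ satisfies

$$
0\in\partial G(u^*)+\beta\big((D^t)^{-1}u^*-u^*\big). \tag{8}
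$$

If $\delta=0$, then $D^t=\nabla h$ with $h$ strongly convex. In that case (8) says that $u^*$ is stationary for $F+G$, where $F=\beta(h^*-\frac12\|\cdot\|^2)$ is the prior of [2].

Let $\Omega\subset V$ be convex and $\Lambda>0$. We say that the approximate equilibria are *$\Lambda$-thin in $\Omega$* if, for every $s>0$, the set

$$
Z_s=\{z\in\Omega:\|r(z)\|\le s\}
$$

has a countable cover whose diameters sum to at most $\Lambda s$. For example, if there are $P$ equilibria and every $z\in\Omega$ is within $C\|r(z)\|$ of one of them, one can take $\Lambda=2PC$. No monotonicity of $r$ or separation of the equilibria is required.

Bound (4) is quadratic in the length of the path. Thinness gives a bound that is linear in its residual-weighted length.

**Lemma 2.2** (Proof in Appendix A.2). *Suppose that the approximate equilibria are $\Lambda$-thin in $\Omega$. Then every polygonal path $\pi$ with vertices $z_0,\dots,z_N\in\Omega$ satisfies*

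$$
\|z_N-z_0\|\le\Lambda\max_\pi\|r\|,\qquad |\Gamma(z_0,\dots,z_N)|\le16\,\varepsilon\Lambda\int_\pi\|r\|\,d\ell .
$$

## 3 PnP-ADMM without conservativeness

All three theorems of this section follow from one estimate: up to endpoint terms, the sum of squared residuals is controlled by the circulation along the trajectory.

**Lemma 3.1** (Proof in Appendix A.3). *Let $0<t\le t_*$ and $N\ge1$, and let $z_{k+1}=z_k+r(z_k)$ for $0\le k<N$. Put $d_k=r(z_k)$ for $0\le k<N$, and $d_k=0$ for all other $k\in\mathbb Z$. Define*

$$
S=\sum_k\|d_k\|^2,\qquad S_2=\sum_k\|d_{k+1}-d_k\|^2,\qquad H=\|r(z_0)\|+\|z_N-z_0\|,
$$

$$
W=\sum_{k=0}^{N-1}\mathcal I_A(z_k,z_{k+1})+\Big[\phi(Az)-\langle Az,z\rangle\Big]_{z=z_0}^{z=z_N}.
$$

*Then*

$$
(\Delta-7\varepsilon)S+\kappa S_2\le\frac\mu2W+14\big(\|r(z_0)\|+\|r(z_N)\|\big)\sqrt S, \tag{9}
$$

$$
(\Delta-7\varepsilon)S+\kappa S_2\le\frac\mu2\Gamma(z_0,\dots,z_N)+8H^2+28H\sqrt S. \tag{10}
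$$

**Exact convergence.** Our main theorem is the following.

**Theorem 3.2** (Proof in Appendix A.4). *Let $D$ be $\gamma$-cocoercive, $G$ be CCP, and $0<t<t_*$. Consider a bounded run of (2), and assume one of the following.*

*(a) The points $z^k$ eventually lie in a convex set $\Omega$ in which the approximate equilibria are $\Lambda$-thin, and*

$$
t\delta\,(7+43\Lambda)<\Delta. \tag{11}
$$

*(b) $\delta=0$, and $L_\beta(u,v,b)=F(v)+G(u)+\beta\langle b,u-v\rangle+\frac\beta2\|u-v\|^2$ is KL.*

*Then $(u^k,v^k,b^k)$ converges to a point $(u^*,u^*,b^*)$, the point $z^*=u^*+b^*$ is an equilibrium, and (8) holds.*

*In case (a), the convergence is R-linear if $\|z-z^*\|\le C\|r(z)\|$ for some $C$ and all $z\in\Omega$ near $z^*$.*

**Remark 3.3.** The hypotheses of [2, Theorem 4.1] imply $t<t_*$, and they are shown there to imply boundedness. So case (b) contains that theorem.

Boundedness can also be checked without a prior. Suppose that $\|Dz\|\le\zeta\|z\|+R_0$ and $q:=|1-2t|+2t\zeta<1$. Then $2\|z^{k+1}\|\le(1+q)\|z^k\|+\|B0\|+2tR_0$, so every run satisfies

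$$
\limsup_k\|z^k\|\le\frac{\|B0\|+2tR_0}{1-q}. \tag{12}
$$

This applies to every denoiser with bounded range.

**Convergence for most data.** Condition (a) fails only for few problems. We consider two families of fidelities, each parametrized by a compact box $\mathcal K$.

- **Poisson data.** $G$ is as in (1) on $\{Ku>0\}$ and is $+\infty$ elsewhere. Here $K\in\mathbb R^{p\times n}$ is injective and $\{Ku>0\}\ne\emptyset$. The parameter is $f\in\mathcal K\subset(0,\infty)^p$.
- **Linear tilts.** $G=G_0-\langle a,\cdot\rangle$ for an arbitrary CCP function $G_0$. The parameter is $a\in\mathcal K\subset V$. This family allows Poisson fidelities with zero counts or non-injective $K$.

**Theorem 3.4** (Proof in Appendix A.5). *Fix one of these families, $\gamma\in(0,1)$, $0<t<t_*$, $\beta>0$ and $R>0$. There is a constant $C$ with the following property. For every $\gamma$-cocoercive $D$ with $\|D0\|\le R$, there is a set $\mathcal E\subset\mathcal K$ of Lebesgue measure*

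$$
|\mathcal E|\le C\delta
$$

*such that, for every parameter in $\mathcal K\setminus\mathcal E$, every run of (2) with $\limsup_k\|z^k\|<R$ converges R-linearly to an equilibrium.*

**Remark 3.5.** For denoisers with values in a fixed bounded set, (12) supplies one $R$ that covers all initial points. For $\delta=0$, the theorem gives linear convergence for almost all data, with no KL assumption. Photon counts lie on a lattice, so in practice the theorem applies after a uniform random perturbation of the data. It then bounds the failure probability by $C\delta/|\mathcal K|$.

**Residuals for all data.** The last theorem needs neither thinness nor a small $\delta$.

**Theorem 3.6** (Proof in Appendix A.6). *Let $0<t\le t_*$, and suppose that $\|z^k-\bar z\|\le R$ for all $k\ge1$, where $R>0$. Put*

$$
\rho_N=\Big(\frac1N\sum_{k=1}^N\|u^{k+1}-v^k\|^2\Big)^{1/2},\qquad \vartheta=\limsup_N\frac{\rho_N}R .
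$$

*Then*

$$
(\Delta-7t\delta)\,\vartheta+\kappa\vartheta^3\le\frac\mu2\,t\delta. \tag{13}
$$

*If $t<t_*$, then for every $N\ge1$,*

$$
\rho_N\le\frac R\Delta\Big(17\,t\delta+\frac{124}{\sqrt N}\Big). \tag{14}
$$

**Remark 3.7.** Thus $\vartheta=O(\delta)$ for $t<t_*$. At $t=t_*$ with $\gamma>2/5$, we have $\Delta=0$ and $\kappa>0$. Since $\vartheta\le2$, (13) then gives $\vartheta=O(\delta^{1/3})$.

## 4 Examples

The following examples show how far these results can be improved.

**Theorem 4.1** (Proof in Appendix A.7). *Fix $\gamma,t\in(0,1)$, and put $m_0=2t-1$.*

*(a) If $t>t_*$, or if $t=t_*$ and $\gamma\le2/5$, there is an instance with $\delta=0$ and a bounded run on which $\|r(z^k)\|$ is a positive constant.*

*(b) If $t\le t_*$, there are instances in $\mathbb R^4$ with $\delta\downarrow0$, and bounded runs, for which*

$$
(1-m_0M)\vartheta+2\vartheta^3=\frac{M-m_0}2\,t\delta\,(1+o(1)).
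$$

*(c) There are instances with $\delta\downarrow0$ whose approximate equilibria are $\Lambda$-thin in $V$ with $t\delta\Lambda<4$, and which have bounded non-convergent runs.*

*(d) For Poisson data with $n=2$, $K=I$ and $\operatorname{int}\mathcal K\neq\emptyset$, there are denoisers with $\delta\to0$ such that non-convergent runs exist for a set of data of positive measure at least $c\delta^2$. The constant $c>0$, and a ball containing $D0$ and these runs, do not depend on $\delta$.*

By (a), the interval $(0,t_*)$ cannot be enlarged to a longer open interval. By (b), both orders in Remark 3.7 are attained. If $t<t_*$ and $M\le9(2t-1)$, even the leading constant is exact: the largest possible $\vartheta$ is

$$
\frac{\mu t\delta}{2\Delta}(1+o(1)).
$$

For $\gamma=1/2$, this holds for $5/8\le t<1/\sqrt2$. By (c), the dependence of (11) on $\Lambda$ is optimal up to a constant factor.

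## 5 Conclusion and Limitation

Exact conservativeness is not needed for exact convergence of PnP-ADMM with an expansive cocoercive denoiser. A symmetry error $\delta$ can destroy convergence only on a set of data of measure $O(\delta)$, and even there the asymptotic mean residual is $O(\delta)$.

The results have limitations. The constant obtained in Theorem 3.4 grows at least exponentially with $n$, so that theorem is not a numerical certificate for large images. We do not know the optimal exponent for $|\mathcal E|$; our bounds place it between $1$ and $2$. Finally, $\gamma$ and $\delta$ are global quantities, which sampled Jacobians do not certify, and $\operatorname{Prox}_{G/\beta}$ is assumed exact, as in the analysis of [2].

## A Technical Appendices

### A.1 Proof of Lemma 2.1

The Jacobian $J_A$ of $A$ satisfies $\|J_A-J_A^\top\|_*\le2\varepsilon$ almost everywhere, and mollification preserves this bound. Stokes' theorem and locally uniform convergence of the mollified fields give the triangle bound. Since

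$$
\Gamma(z_0,\dots,z_N)=\sum_{k=1}^{N-1}\Gamma(z_0,z_k,z_{k+1}),
$$

(4) follows.

For (5), we follow the standard auxiliary-point proof of the interpolation inequality and keep track of the circulation. Let

$$
X=\big(A+mI-(Az+mz)\big)/\nu,\qquad \xi=Xz'=(e+md)/\nu,\qquad z''=z'-\xi .
$$

The field $X$ is firmly non-expansive and $Xz=0$. Monotonicity gives $\mathcal I_X(z,z'')\ge0$. Non-expansiveness gives

$$
\mathcal I_X(z'',z')=\int_0^1\langle X(z'-s\xi),\xi\rangle\,ds\ge\tfrac12\|\xi\|^2 .
$$

As $\|\xi-d/2\|\le\|d\|/2$, the triangle $z,z'',z'$ has area at most $\|d\|^2/4$. The circulation of $X$ is that of $A$ divided by $\nu$. Therefore

$$
\frac{\alpha_A(z,z')}\nu=\alpha_X(z,z')\ge-\frac12\langle\xi,d-\xi\rangle-\frac{\varepsilon}{2\nu}\|d\|^2 .
$$

Exchanging $z$ and $z'$ changes the sign of the left side and leaves the right side unchanged. Since $\nu^2\langle\xi,d-\xi\rangle=\langle e+md,Md-e\rangle$, we obtain (5).

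The same argument for $B$, with $(m,M,\varepsilon)$ replaced by $(1,1,0)$, gives (6). ∎

### A.2 Proof of Lemma 2.2

We first bound from below the length of an arc outside $Z_s$. We then refine the chord of $\pi$ through successive inscribed polygons, as in Young's construction of the Stieltjes integral [13].

**Part 1.** Consider a subarc of $\pi$ whose endpoints are at distance $h>0$. Project it onto the line through these endpoints. The projection contains a segment of length $h$, while the projection of $Z_s$ has outer measure at most $\Lambda s$. Hence

$$
\text{the part of the subarc where }\|r\|>s\text{ has length at least }h-\Lambda s. \tag{15}
$$

Applying this to $\pi$ and letting $s\downarrow\max_\pi\|r\|$ proves the first assertion.

**Part 2.** Take $h_0>\operatorname{diam}\pi$ and $h_j=2^{-j}h_0$. We construct nested partitions of $\pi$ in which every arc of level $j$ stays within distance $h_j$ of its starting point. Level $0$ is $\pi$ itself.

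To subdivide an arc of level $j-1$, cut it when it first reaches distance $h_j$ from its starting point, and repeat from the cut. This produces finitely many, say $q\ge0$, *full* arcs with endpoints at distance exactly $h_j$. They are followed by one last arc, possibly a point.

Let $x_0,\dots,x_{q+1}$ be the endpoints of these pieces. They all lie within $h_{j-1}$ of $x_0$, so (4) gives

$$
|\Gamma(x_0,\dots,x_{q+1})|\le\varepsilon q\,h_{j-1}h_j=2\varepsilon q\,h_j^2 .
$$

Let $q_j$ be the total number of full arcs of level $j$. Let $\mathcal I_j$ be the sum of $\mathcal I_A$ over the chords of all arcs of level $j$. Using (15) with $s=h_j/(2\Lambda)$ on each full arc,

$$
|\mathcal I_j-\mathcal I_{j-1}|\le2\varepsilon q_jh_j^2\le4\varepsilon h_j\int_\pi\mathbf 1\{h_j<2\Lambda\|r\|\}\,d\ell .
$$

By (4), $\mathcal I_j$ differs from the integral of $A$ along $\pi$ by at most $\varepsilon h_j\operatorname{length}(\pi)$. Hence $\Gamma(z_0,\dots,z_N)=\sum_{j\ge1}(\mathcal I_j-\mathcal I_{j-1})$. Since

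$$
\sum_jh_j\mathbf 1\{h_j<2\Lambda\|r\|\}\le4\Lambda\|r\|,
$$

the second assertion follows. ∎

### A.3 Proof of Lemma 3.1

Part 1 sums (5) and (6) over all pairs of iterates at a given lag. Part 2 combines the lags with geometric weights. This is the multiplier method of Zames and Falb [14], used for optimization algorithms in [15], with an extra error term for the asymmetry. Part 3 completes a square, and Part 4 treats the endpoints.

Extend the sequence by $z_k=z_0$ for $k<0$ and $z_k=z_N$ for $k>N$, so that $d_k=z_{k+1}-z_k$ for all $k$. Put

$$
y_k=Az_k,\qquad e_k=y_{k+1}-y_k,\qquad g_k=By_{k+1}-By_k,
$$

$$
\bar\alpha_A=\sum_k\alpha_A(z_k,z_{k+1}),\qquad \bar\alpha_B=\sum_k\alpha_B(y_k,y_{k+1}).
$$

The sequences $d,e,g$ have finite support. Write $\hat d(\theta)=\sum_kd_k\mathrm e^{-\mathrm ik\theta}$, and likewise for the others. Let $(a,b)=\sum_ia_i\bar b_i$, let $\mathbb E$ be the mean over $\theta\in[-\pi,\pi]$, and set

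$$
x=1-\cos\theta,\qquad Q_A=\mu\operatorname{Re}(\hat e,\hat d)+mM|\hat d|^2-|\hat e|^2,\qquad Q_B=|\hat e|^2-|\hat g|^2 .
$$

**Part 1.** Let $j\ge1$. With $i,l$ ranging over $\{k,\dots,k+j-1\}$, the definitions give

$$
\alpha_A(z_k,z_{k+j})+\Gamma(z_k,\dots,z_{k+j})=\sum_i\alpha_A(z_i,z_{i+1})+\frac12\sum_{l<i}\big(\langle e_l,d_i\rangle-\langle e_i,d_l\rangle\big).
$$

By Parseval's identity, the sum of the right side over $k\in\mathbb Z$ is

$$
j\bar\alpha_A+\mathbb E\Big[\sum_{h=1}^{j-1}(j-h)\sin h\theta\,\operatorname{Im}(\hat e,\hat d)\Big]=j\bar\alpha_A+\mathbb E\Big[\frac{j\sin\theta-\sin j\theta}{2x}\operatorname{Im}(\hat e,\hat d)\Big].
$$

Apply (5) to each pair $z_k,z_{k+j}$, and bound the circulation by (4). The length $\ell_k$ of the path $z_k,\dots,z_{k+j}$ satisfies $\sum_k\ell_k^2\le j^2S$. Summing over $k$ therefore yields

$$
\mathbb E\Big[\frac{1-\cos j\theta}{x}Q_A+\nu\frac{j\sin\theta-\sin j\theta}{x}\operatorname{Im}(\hat e,\hat d)\Big]+2\nu j\bar\alpha_A\ge-2\nu\varepsilon j^2S. \tag{16}
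$$

Because (5) bounds an absolute value, (16) holds for negative $j$ as well. In the same way, (6) gives for all $j\ne0$

$$
\mathbb E\Big[\frac{1-\cos j\theta}{x}Q_B+2\frac{j\sin\theta-\sin j\theta}{x}\operatorname{Im}(\hat g,\hat e)\Big]+4j\bar\alpha_B\ge0. \tag{17}
$$

**Part 2.** Define

$$
\omega_{\pm1}=\frac7{80}\mp\frac{\mu}{64\nu},\qquad \omega_{\pm j}=2^{-j}\Big(\frac3{40}\pm\frac{3\mu}{32\nu}\Big)\ \ (j\ge2),\qquad \omega'_{\pm j}=2^{-j}\Big(\frac1{12}\pm\frac\mu{32}\Big)\ \ (j\ge1).
$$

These weights are nonnegative because $\mu/\nu\le4/5$ and $\mu\le8/3$. The geometric series gives

$$
\sum_{j\ge1}2^{-j}(1-\cos j\theta)=\frac{6x}{1+4x},\qquad \sum_{j\ge1}2^{-j}\sin j\theta=\frac{2\sin\theta}{1+4x}.
$$

Hence, summing over $j\ne0$,

$$
\sum\omega_j(1-\cos j\theta)=\frac{x(1+\frac25x)}{1+4x},\qquad \nu\sum\omega_j\sin j\theta=\frac{\mu(1-2x)\sin\theta}{4(1+4x)},\qquad \nu\sum j\omega_j=\frac\mu4,
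$$

$$
\sum\omega'_j(1-\cos j\theta)=\frac{x}{1+4x},\qquad \sum\omega'_j\sin j\theta=\frac{\mu\sin\theta}{8(1+4x)},\qquad \sum j\omega'_j=\frac\mu8 .
$$

Also $\sum j^2\omega_j=1$. Multiply (16) by $\omega_j$ and (17) by $\omega_j'$, and add. Since $2\nu\le7$,

$$
\mathbb E[Y]+\frac\mu2(\bar\alpha_A+\bar\alpha_B)\ge-7\varepsilon S, \tag{18}
$$

where

$$
Y=\frac{(1+\frac25x)Q_A+Q_B+\mu\sin\theta\big(\frac32\operatorname{Im}(\hat e,\hat d)+\operatorname{Im}(\hat g,\hat e)\big)}{1+4x}.
$$

We next express $\bar\alpha_A+\bar\alpha_B$ through $W$. We have $By_k=z_k+2r(z_k)$, so $g_k=2r(z_{k+1})-d_k$ for $0\le k<N$. We also have $\mathcal I_B(y_k,y_{k+1})=\phi(y_{k+1})-\phi(y_k)$ and

$$
\langle y_{k+1},z_{k+1}\rangle-\langle y_k,z_k\rangle=\tfrac12\langle y_k+y_{k+1},d_k\rangle+\tfrac12\langle z_k+z_{k+1},e_k\rangle .
$$

It follows that

$$
W-\bar\alpha_A-\bar\alpha_B=\sum_{k=0}^{N-1}\langle r(z_k)+r(z_{k+1}),e_k\rangle=\frac12\sum_k\langle3d_k+g_k,e_k\rangle .
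$$

Thus (18) becomes

$$
\mathbb E[\Xi]\le\frac\mu2W+7\varepsilon S,\qquad \Xi=\frac\mu4\operatorname{Re}(3\hat d+\hat g,\hat e)-Y. \tag{19}
$$

**Part 3.** We have $g_k=2d_{k+1}-d_k+\eta_k$, where $\eta_{-1}=-2r(z_0)$, $\eta_{N-1}=2r(z_N)$, and all other $\eta_k$ vanish. So

$$
\hat g=c\hat d+\hat\eta,\qquad c=2\mathrm e^{\mathrm i\theta}-1,\qquad |c|^2=1+4x .
$$

Let $\Xi_0$ be $\Xi$ with $\hat g$ replaced by $c\hat d$. Writing $(\hat e,\hat d)=p_1+\mathrm ip_2$,

$$
(c\hat d,\hat e)=(1-2x)p_1+2p_2\sin\theta+\mathrm i\big(2p_1\sin\theta-(1-2x)p_2\big).
$$

In $\Xi_0$, each of the two terms in (19) contains $\frac\mu2p_2\sin\theta$, so $p_2$ cancels. Using $\sin^2\theta=x(2-x)$, the coefficient of $\mu p_1$ in $(1+4x)\Xi_0$ is

$$
\tfrac12(2-x)(1+4x)-2x(2-x)-\big(1+\tfrac25x\big)=-\tfrac9{10}x .
$$

Consequently,

$$
\begin{aligned}
(1+4x)\Xi_0&=\tfrac25x|\hat e|^2-\tfrac9{10}\mu xp_1+\big((1+4x)\Delta+\tfrac{18}5mMx\big)|\hat d|^2\\
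&=(1+4x)\Delta|\hat d|^2+\tfrac25x\big|\hat e-\tfrac98\mu\hat d\big|^2+\tfrac9{160}(64mM-9\mu^2)\,x|\hat d|^2 .
\end{aligned}
$$

Now $64mM-9\mu^2=(9m-M)(9M-m)=320\kappa$, and $1+4x\le9$. Hence $\Xi_0\ge(\Delta+2\kappa x)|\hat d|^2$, and

$$
\mathbb E[\Xi_0]\ge\Delta S+\kappa S_2. \tag{20}
$$

**Part 4.** We have $|\sin\theta|\le(1+4x)/3$, $|c|\ge1$ and $|\hat g|^2-|c\hat d|^2\ge-2|c||\hat d||\hat\eta|$. Therefore

$$
\Xi-\Xi_0\ge-\big(\tfrac7{12}\mu|\hat e|+2|\hat d|\big)|\hat\eta| .
$$

Since $\|e_k\|\le3\|d_k\|$ and $\mu\le8/3$, the Cauchy–Schwarz inequality gives

$$
\mathbb E[\Xi-\Xi_0]\ge-\tfrac{40}3\big(\|r(z_0)\|+\|r(z_N)\|\big)\sqrt S .
$$

Together with (19) and (20), this proves (9).

Finally, let $z(s)=z_0+s(z_N-z_0)$ and $y(s)=Az(s)$. The curve $y$ is Lipschitz, and $r$ is $2$-Lipschitz. The chain rule gives

$$
W-\Gamma(z_0,\dots,z_N)=\int_0^1\langle By(s)-z(s),y'(s)\rangle\,ds=2\int_0^1\langle r(z(s)),y'(s)\rangle\,ds\le6H^2 .
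$$

Also $\|r(z_0)\|+\|r(z_N)\|\le2H$. Substituting both bounds into (9) proves (10). ∎

### A.4 Proof of Theorem 3.2

Write $r^k=r(z^k)$ and $T_k=\sum_{j\ge k}\|r^j\|^2$. The variables $u^{k+1},v^k,b^k$ are Lipschitz functions of $z^k$, and a limit of $(z^k)$ is a zero of $r$ by (7). It therefore suffices to treat $(z^k)$.

**Case (a).** Let $k$ be large, and let $\pi$ be the path through $z^k,\dots,z^{k+N}$. On each of its segments,

$$
\|r(z^j+sr^j)\|\le(1+2s)\|r^j\|,\qquad 0\le s\le1 .
$$

Thus $\int_\pi\|r\|\,d\ell\le2S$, and Lemma 2.2 gives $\frac\mu2|\Gamma|\le43\varepsilon\Lambda S$.

Put $\Delta'=\Delta-\varepsilon(7+43\Lambda)\in(0,1)$. By (10), $\Delta'S\le8H^2+28H\sqrt S$, so

$$
\Big(\sum_{j=k}^{k+N-1}\|r^j\|^2\Big)^{1/2}\le\frac{31}{\Delta'}\big(\|r^k\|+\|z^{k+N}-z^k\|\big). \tag{21}
$$

The right side is bounded in $N$, so $T_k<\infty$ and $r^j\to0$. The first assertion of Lemma 2.2 now gives

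$$
\|z^{k+N}-z^k\|\le3\Lambda\sup_{j\ge k}\|r^j\| .
$$

Hence $(z^k)$ is a Cauchy sequence.

If the local error bound holds, let $N\to\infty$ in (21). For large $k$ we get $T_k\le C'\|r^k\|^2=C'(T_k-T_{k+1})$. So $T_k$ decays geometrically, and so does $\|z^k-z^*\|\le C\sqrt{T_k}$.

**Case (b).** Now $A$ is the gradient of $\frac12\|z\|^2-\frac2\beta F(D^tz)-\|z-D^tz\|^2$. Substitute this potential and $\phi$ into the definition of $W$. For the window $z^k,\dots,z^l$ we find

$$
W=\tfrac2\beta(E_k-E_l),\qquad E_k=L_\beta(u^{k+1},v^k,b^k).
$$

Here $E_k$ is the value at $z^k$ of a continuous function, the Douglas–Rachford envelope [7]. By (9) and Young's inequality, there are $C_1,C_2>0$ such that

$$
\sum_{j=k}^{l-1}\|r^j\|^2\le C_1(E_k-E_l)+C_2\big(\|r^k\|^2+\|r^l\|^2\big).
$$

Boundedness gives $T_k<\infty$ and $r^k\to0$. The same inequality then gives $\limsup E_l\le\liminf E_k$, so $E_k$ has a limit $E_\infty$. Thus

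$$
T_k\le C_1(E_k-E_\infty)+C_2\|r^k\|^2. \tag{22}
$$

The optimality conditions in (2) give $(0,-\beta r^k,\beta r^k)\in\partial L_\beta(u^{k+1},v^k,b^k)$. By continuity of the envelope, $L_\beta=E_\infty$ on the compact set of cluster points of these triples.

A KL function that is constant on a compact set admits a single desingularizing function near that set [16, Lemma 6]. So there is a concave increasing $\varphi\ge0$ on some interval $[0,\eta)$, differentiable in the interior, such that for all large $k$ with $E_k>E_\infty$,

$$
\sqrt2\beta\,\varphi'(E_k-E_\infty)\|r^k\|\ge1 .
$$

We may assume $T_k>0$ for all $k$. If $T_k\le2C_2\|r^k\|^2$, then

$$
\sqrt{T_k}-\sqrt{T_{k+1}}\ge\frac{\|r^k\|}{2\sqrt{2C_2}} .
$$

Otherwise (22) gives $E_k-E_\infty\ge T_k/(2C_1)$. By concavity, for large $k$,

$$
\varphi\Big(\frac{T_k}{2C_1}\Big)-\varphi\Big(\frac{T_{k+1}}{2C_1}\Big)\ge\varphi'(E_k-E_\infty)\frac{\|r^k\|^2}{2C_1}\ge\frac{\|r^k\|}{2\sqrt2\beta C_1}.
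$$

Both left sides are nonnegative and telescope. Hence $\sum_k\|r^k\|<\infty$, and $(z^k)$ converges. ∎

### A.5 Proof of Theorem 3.4

Part 1 is a quantitative Sard statement for Lipschitz maps, in the spirit of Yomdin [17]. Part 2 writes the parameter as a Lipschitz function of the equilibrium. For tilts we use the Minty parametrization, as in [18]. Part 3 verifies the hypotheses of Theorem 3.2(a). We write $\mathbb B(x,s)$ for a ball.

**Part 1.** Let $L,P\ge1$, let $U\subset\mathbb B(0,L)$, and let $\Psi:U\to V$ be $L$-Lipschitz. We claim that the following hold for all $a$ outside a set of measure at most $|\mathbb B(0,24L^2)|/P$.

(i) For each $s>0$, the set $\{x\in U:\|\Psi x-a\|\le s\}$ is covered by at most $P$ sets of diameter at most $2s$.

(ii) If $\Psi x^*=a$, then $\|x-x^*\|\le C\|\Psi x-a\|$ for some $C$ and all $x\in U$ near $x^*$.

Extend $\Psi$ to $V$ by Kirszbraun's theorem. Let $\mathfrak m$ be the image under $\Psi$ of Lebesgue measure on $\mathbb B(0,2L)$, and put

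$$
\mathfrak m^*(a)=\sup_{s>0}\frac{\mathfrak m(\mathbb B(a,s))}{|\mathbb B(a,s)|}.
$$

The Hardy–Littlewood inequality [19, Theorem 7.4] states that $|\{\mathfrak m^*>\tau\}|\le3^n\mathfrak m(V)/\tau$. So $\mathfrak m^*(a)\le P/(4L)^n$ outside a set of the claimed measure. Fix such an $a$.

For $s\ge L$, the single set $U$ suffices in (i). For $s<L$, take a maximal family of $q$ points of the sublevel set with mutual distances greater than $s$. The balls of radius $s/2$ around them are disjoint, lie in $\mathbb B(0,2L)$, and are mapped into $\mathbb B(a,2Ls)$. Thus $q\le(4L)^n\mathfrak m^*(a)\le P$. By maximality, the closed balls of radius $s$ cover the sublevel set. This proves (i).

By Rademacher's theorem and the area formula, the points where $\Psi$ has no invertible derivative have a null image. Excluding this image gives (ii).

**Part 2.** Let $\Omega=\mathbb B(0,R)$. In the Poisson family, order the rows of $K$ so that the first $n$ form an invertible matrix $K_1$, and call the remaining block $K_2$. Write $f=(a,f')$ and fix $f'$. In both families the parameter is now $a\in\mathbb R^n$.

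We construct a set $U\subset\mathbb B(0,L)$ and $L$-Lipschitz maps $\Psi,\Pi:U\to V$, all independent of $a$, and continuous maps $x_a:\Omega\to U$, such that

$$
\|\Psi(x_a(z))-a\|\le L\|r(z)\|,\qquad \|\Pi(x_a(z))-z\|\le L\|r(z)\|. \tag{23}
$$

The constant $L$ will not depend on $D$ or $f'$. We use that $A$ and $(D^t)^{-1}$ are Lipschitz and bounded on bounded sets, uniformly over the admissible $D$. We also use that $u=\operatorname{Prox}_{G/\beta}(Az)$ satisfies $u-D^tz=r(z)$, so

$$
\|(D^t)^{-1}u-z\|\le\frac{\|r(z)\|}{1-t}. \tag{24}
$$

*Linear tilts.* Set

$$
x_a(z)=Az+a/\beta,\qquad \Pi=(D^t)^{-1}\circ\operatorname{Prox}_{G_0/\beta},\qquad \Psi=\beta(I-A\Pi),
$$

and let $U$ be a large ball. Then $\Pi(x_a(z))=(D^t)^{-1}u$ and $\Psi(x_a(z))-a=\beta\big(Az-A(D^t)^{-1}u\big)$. So (24) gives (23).

*Poisson data.* Set $x_a(z)=u$ and $\Pi=(D^t)^{-1}$. Comparison with one fixed point of $\{Ku>0\}$ bounds $G(u)+\frac\beta2\|u-Az\|^2$ from above, uniformly in $z\in\Omega$, $f\in\mathcal K$ and $D$. Each function $w-f_i\log w$ is bounded below and tends to $+\infty$ as $w\downarrow0$, uniformly in $f\in\mathcal K$. Hence $u$ lies in a fixed compact convex set $U\subset\{Ku>0\}$.

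With $y=Az$, the optimality condition $\lambda K^\top(\mathbf 1-f/Ku)=\beta(y-u)$ can be solved for $a$:

$$
a=\Phi(u,y):=(K_1u)\odot K_1^{-\top}\Big(K^\top\mathbf 1-K_2^\top\frac{f'}{K_2u}-\frac\beta\lambda(y-u)\Big).
$$

Here $\odot$ and the quotients are entrywise. The map $\Phi$ is Lipschitz for $u\in U$ and bounded $y$. Taking $\Psi(u)=\Phi(u,A\Pi u)$, we again obtain (23) from (24).

**Part 3.** Suppose that $a$ satisfies (i) and (ii). By (23) and (i), $Z_s$ is covered by at most $P$ sets of diameter at most $2L^2s+2Ls$. So the approximate equilibria are $4L^2P$-thin in $\Omega$.

Let $z^*\in\Omega$ be an equilibrium and $x^*=x_a(z^*)$. By (23), $\Psi x^*=a$ and $\Pi x^*=z^*$. For $z$ near $z^*$, (ii) and the continuity of $x_a$ give

$$
\|z-z^*\|\le L\|r(z)\|+L\|x_a(z)-x^*\|\le(L+CL^2)\|r(z)\| .
$$

If $1\le P\le\Delta/(200L^2\varepsilon)$, then (11) holds. By Theorem 3.2(a), every run with $\limsup_k\|z^k\|<R$ then converges R-linearly.

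Let $\mathcal E$ be the set of parameters for which this conclusion fails. Since $r$ is jointly continuous in $z$ and the parameter, $\mathcal E$ is the projection of a Borel set of pairs (parameter, initial point). It is therefore Lebesgue measurable.

Take $P=\Delta/(200L^2\varepsilon)$. If $P\ge1$, Part 1 and Fubini's theorem in $f'$ give $|\mathcal E|\le C\delta$. If $P<1$, the same bound follows from $|\mathcal E|\le|\mathcal K|$ after enlarging $C$. If $\delta=0$, let $P\to\infty$. ∎

### A.6 Proof of Theorem 3.6

Apply Lemma 3.1 with $z_k=z^{k+1}$. Then $S=N\rho_N^2$, $\rho_N\le2R$ and $H\le4R$. Triangulating from $\bar z$,

$$
\Gamma(z_0,\dots,z_N)=\sum_{k=0}^{N-1}\Gamma(\bar z,z_k,z_{k+1})-\Gamma(\bar z,z_0,z_N).
$$

Since $\sum_k\|d_k\|\le N\rho_N$, Lemma 2.1 gives

$$
|\Gamma(z_0,\dots,z_N)|\le\varepsilon R\big(N\rho_N+\min\{2R,N\rho_N\}\big). \tag{25}
$$

Summation by parts gives $S=-\sum_{k=0}^N\langle d_k-d_{k-1},z_k-\bar z\rangle$, so $S^2\le(N+1)R^2S_2$. Dividing (10) by $N$, we obtain

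$$
(\Delta-7\varepsilon)\rho_N^2+\kappa\frac{N\rho_N^4}{(N+1)R^2}\le\frac\mu2\varepsilon R\rho_N+O(N^{-1/2}).
$$

Passing to a subsequence with $\rho_N\to\vartheta R$ proves (13) when $\vartheta>0$. For $\vartheta=0$ it is trivial.

For (14), drop $S_2$ from (10). Use $|\Gamma|\le2\varepsilon RN\rho_N$ from (25), and $7\varepsilon\rho_N^2\le14\varepsilon R\rho_N$. Then

$$
\Delta\rho_N^2\le\Big(17\varepsilon R+\frac{28H}{\sqrt N}\Big)\rho_N+\frac{8H^2}N .
$$

Since $0<\Delta<1$, this implies $\Delta\rho_N\le17\varepsilon R+31H/\sqrt N$, and (14) follows. ∎

### A.7 Proof of Theorem 4.1

Any orbit of (7) starting at $z$ is realized by (2) with $v^0=D^tz$ and $b^0=z-v^0$. We specify $A$ and set $D=(A+m_0I)/(2t)$. With $\mu_0=M-m_0$ and $\nu_0=M+m_0=2t/\gamma$, we have

$$
2\gamma D-I=\frac2{\nu_0}\Big(A-\frac{\mu_0}2I\Big).
$$

So $D$ is $\gamma$-cocoercive exactly when $A-\frac{\mu_0}2I$ is $\frac{\nu_0}2$-Lipschitz. Since $-m_0<1<M$, this holds whenever the Jacobian of $A$ is uniformly close to $I$.

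**Part 1: (a) and (b).** If $M\ge3$, take $n=1$, $A=3I$, and $G$ the indicator of $\{0\}$. Then $\delta=0$, $B=-I$ and $z^{k+1}=-z^k$.

For the other examples, identify $\mathbb R^4$ with $\mathbb C^2$. For $0<\theta<\pi/3$, put

$$
c=2\mathrm e^{\mathrm i\theta}-1,\qquad \tau=\frac{|c|^2-m_0M}{\mu_0\operatorname{Re}c}.
$$

If $0\le\tau<1$, let $q=|c|\sqrt{1-\tau^2}$ and

$$
A=\begin{pmatrix}\tau c&q\\ q&\mu_0-\tau\bar c\end{pmatrix}.
$$

The columns of $A-\frac{\mu_0}2I$ are orthogonal, with squared norm

$$
|c|^2-\mu_0\tau\operatorname{Re}c+\mu_0^2/4=\nu_0^2/4 .
$$

Hence $D$ is $\gamma$-cocoercive. Also $A-A^*=4\mathrm i\tau\sin\theta\,I$, so $\varepsilon=2\tau\sin\theta$.

The vectors $y=(\tau c,q)$ and $w=(c,0)$ have equal norms and a real inner product. Let $G$ be the indicator of the complex line spanned by $y+w$. Then $B$ is the reflection in this line, and $By=w$. Thus $z^k=(\mathrm e^{\mathrm ik\theta},0)$ is an orbit. With $\bar z=0$ and $R=1$, it has $\vartheta=2\sin(\theta/2)$, and $|c|^2=1+2\vartheta^2$.

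In the remaining case of (a), $1<m_0M<3$. Choosing $\theta$ with $|c|^2=m_0M$ gives $\tau=0$, and so $\delta=0$.

In (b), $m_0M\le1$. As $\theta\downarrow0$, $\tau$ is positive and tends to $(1-m_0M)/\mu_0$. This limit is less than $1$ because $(M-1)(1+m_0)>0$. Moreover,

$$
\varepsilon=\frac{2\vartheta\,(1-m_0M+2\vartheta^2)}{\mu_0}(1+o(1)),
$$

which is the assertion.

**Part 2: (c).** On $\mathbb C=\mathbb R^2$, take $G=0$ and $Az=cz$ with $\theta$ small. Then $z^{k+1}=\mathrm e^{\mathrm i\theta}z^k$, $\varepsilon=2\sin\theta$ and $|r(z)|=2\sin(\theta/2)|z|$. One can take $\Lambda=1/\sin(\theta/2)$, and then $\varepsilon\Lambda=4\cos(\theta/2)<4$.

**Part 3: (d).** Put $\lambda'=\lambda/\beta$. For data $f$, the map $B=B_f$ acts on coordinate $i$ by

$$
y\mapsto\sqrt{(y-\lambda')^2+4\lambda'f_i}-\lambda' .
$$

Its derivative tends to $1$ as $y\to+\infty$. Fix $f^0\in\operatorname{int}\mathcal K$. Let $\tilde B$ agree with $B_{f^0}$ in each coordinate above a large threshold, and continue it along its tangent below. Then $\tilde B$ is a $\mathcal C^1$ bijection whose Jacobian is diagonal and as close to $I$ as we wish. Choose $\bar z$ with coordinates so large that $B_{f^0}\tilde B^{-1}=I$ on $\mathbb B(\bar z,3)$.

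Let $X$ be a smooth compactly supported field on $\mathbb C=\mathbb R^2$ with

$$
X(\bar z+\zeta)=(1-|\zeta|^2+\mathrm i)\zeta\qquad\text{for }|\zeta|\le2 .
$$

For small $h>0$, take $A=\tilde B^{-1}\circ(I+2hX)$. Its Jacobian is close to $I$ and within $O(h)$ of a diagonal matrix. So $D$ is $\gamma$-cocoercive, $\delta=O(h)$, and $D0$ is bounded uniformly in $h$.

For $f=f^0$, we have $r=hX$ on the annulus $\frac12\le|\zeta|\le2$. There $|r|\ge h/2$, and for small $h$,

$$
|\zeta+r|=|\zeta|+h|\zeta|(1-|\zeta|^2)+O(h^2)\in\Big[\frac12+\frac h4,\ 2-\frac h4\Big].
$$

Replacing $f^0$ by a nearby $f$ changes $r$ uniformly by $O(\|f-f^0\|)$. Hence there is $c_0>0$ such that, for $\|f-f^0\|\le c_0h$, the annulus is still invariant and contains no equilibrium. No run starting in it converges. These data form a disc of area $\pi c_0^2h^2$, which is at least a constant multiple of $\delta^2$. ∎
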